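\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\Tgt}{\hat\Theta_{*,T}}
\newcommand{\cd}{c_{\theta_i}^{\mathrm{dist}}}
\newcommand{\cpe}{c_{\theta_i}^{\mathrm{PE}}}
\newcommand{\rb}{\bar\rho_{\theta_i}}

\title{LTI System Identification from a Misspecified Finite Model Set:\\
A Short Proof of the Finite-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
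\maketitle

\begin{abstract}
Chatzikiriakos and Iannelli recently bounded the probability that exponential
weighting misses the best approximation of an LTI system in a finite set that
need not contain the system. We give a shorter proof. The weight of a wrong
candidate never exceeds one, and if this trivial bound is retained, Gaussian
integration by parts yields the estimate directly. No diagonalization,
Frobenius-norm bound or integrability condition on the learning rate is needed.
We obtain the same constants, after correcting one summation index without which
the statement is false, and the guarantee extends to every learning rate. We also
derive their lower bound, for error guarantees that are uniform in the true
system, from the intermediate value theorem.
\end{abstract}

\section{Introduction}

In multiple-model adaptive control, data are used to choose among finitely many
models of a plant \citep{narendra1997}. Usually none of these models is exact.
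The natural goal is then to find the one closest to the plant in
Kullback--Leibler (KL) divergence \citep{white1982}. For linear time-invariant
(LTI) systems, \citet[Theorem~9]{ci2026} showed that an exponential weighting
estimator achieves this with an explicit, exponentially small failure
probability. The obstacle in the analysis is that the difference $F$ between the
prediction errors of two candidates is an indefinite Gaussian quadratic form,
whose Laplace transform $\E[e^{-sF}]$ is infinite for large $s$. We work with
$\E[\min\{1,e^{-sF}\}]$ instead. This quantity still bounds the probability of
choosing the wrong candidate, and it satisfies a linear differential inequality
for all $s\ge0$.

\textbf{Related Works:}
Finite hypothesis classes that contain the true system were studied by
\citet{ci2024}, \citet{muehlebach2025} and \citet{cji2025}. The closest work to
ours is \citet{ci2026}, which contains the only earlier proof of the misspecified
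guarantee that we know. We take from it the problem formulation, the constants,
and the observation that $F$ is a quadratic form whose size is controlled by the
gain of the system. The bound $e^{-\eta F}$ on a weight is also used there,
following \citet{muehlebach2025}.

Laplace transforms of Gaussian quadratic forms are classically estimated by
diagonalization \citep{laurent2000}, and \citet{ci2026} proceed in this way. One
could also invoke the inequality of \citet{hanson1971}, for which
\citet{skorski2026} gives sharp constants. This moves the work into the cited
result and keeps the restriction to small $s$.

Our tool is Gaussian integration by parts \citep{stein1981}. The idea of turning
such an identity into a differential inequality for a Laplace transform is well
established; see \citet{chatterjee2007} and \citet{nourdin2009}. Their tail
bounds assume that a variance-like term is dominated by an affine function of the
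variable. A pointwise bound of this kind holds for semidefinite forms and fails
for indefinite ones. We replace it by clipping the exponential at one and
applying the same identity a second time.

\textbf{Contribution:}
\begin{enumerate}
\item We give a short, self-contained proof of the failure probability upper
bound of \citet{ci2026} for i.i.d., single-trajectory and multiple-trajectory
data (Theorem~\ref{th:upper}). Its only auxiliary result is
Proposition~\ref{prop:clip}.
\item The proof covers every learning rate, as well as least-squares selection.
Hence the estimator does not have to be tuned using knowledge of the true
system, a limitation raised in that work.
\item For algorithms whose error guarantee is uniform in the true system, we
prove the lower bound of that work in a stronger form by a continuity argument
(Theorem~\ref{th:lower}).
\end{enumerate}
Both printed statements need a correction or a convention in order to be true.
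We state these where they arise and give counterexamples in
Section~\ref{sec:discussion}.

\textbf{Notation:}
We write $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm,
and $a_+=\max\{a,0\}$. A sequence $y=(y(t))_{t=0}^{T-1}$ is identified with its
stacked vector, so that $\Vert y\Vert^2=\sum_t\Vert y(t)\Vert^2$. A system matrix
$M$ acts on it by $(My)(t)=My(t)$. The subscript in $\Prob_\theta$ and
$\E_\theta$ names the system that generates the data, and is omitted when this
system is $\theta_*$.

\section{Problem Setting}

The learner observes $T$ transitions $(z(t),x^+(t))$ of an unknown system
$\theta_*=[A_*\ \ B_*]$,
\begin{equation}\label{eq:sys}
x^+(t)=\theta_*z(t)+w(t),\qquad
z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix}\in\R^{n_z},\qquad t=0,\dots,T-1,
\end{equation}
where $n_z=n_x+n_u$. It must select an element of a finite set
$\SSet=\{\theta_0,\dots,\theta_{N_{\mathrm{sys}}}\}$, which may or may not
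contain $\theta_*$. The data collection schemes are those analyzed in
\citet[Appendix~A]{ci2026}.

\begin{assum}\label{as:data}
The inputs are $u(t)\sim\N(0,\Sigma_u)$ and the noise is
$w(t)\sim\N(0,\sigma_w^2I)$ with $\sigma_w>0$. The states arise in one of two
ways.
\begin{itemize}
\item \emph{I.i.d.\ data:} each $x(t)$ is drawn from $\N(0,\Sigma_x)$.
\item \emph{Trajectory data:} $x(t)=0$ at $t=0$ and at any prescribed restart
times, and $x(t)=x^+(t-1)$ otherwise. In this case we set $\Sigma_x=0$.
\end{itemize}
All Gaussian draws are mutually independent.
\end{assum}

The estimation target consists of the candidates with the smallest expected
prediction error,
\begin{equation}\label{eq:target}
\Tgt\coloneqq\argmin_{\theta\in\SSet}\ \E\Vert(\theta_*-\theta)z\Vert^2 .
\end{equation}
The objective is $2\sigma_w^2$ times the KL divergence between the laws of the
data under $\theta_*$ and $\theta$. We write $\Tgt^c=\SSet\setminus\Tgt$, fix any
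$\hat\theta_*\in\Tgt$, and set
\[
\Delta\theta_i=\theta_*-\theta_i,\qquad
\Delta\hat\theta_*=\theta_*-\hat\theta_*,\qquad
\Delta\hat\theta_i=\hat\theta_*-\theta_i .
\]

\section{Failure Probability Under Misspecification}

We recall the coefficients in which the bounds are expressed, and then treat the
lower and the upper bound. The two proofs are independent of each other.

\subsection{KL distinguishability}

\begin{defn}[{\citealp[Definition~5]{ci2026}}]\label{def:dist}
For $\theta_i\in\Tgt^c$, the coefficients $\cpe>0$ and $\cd\in(0,1)$ are any
numbers such that $\E\Vert\Delta\theta_iz\Vert^2\ge T\cpe$ and
\begin{equation}\label{eq:gap}
\E\Vert\Delta\theta_iz\Vert^2-\E\Vert\Delta\hat\theta_*z\Vert^2\ \ge\ T\cd\cpe .
\end{equation}
\end{defn}

The original definition asks for these inequalities at every initial state. We
need only \eqref{eq:gap}, and only for the data distribution actually used.

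\subsection{Failure probability lower bound}

We call a possibly randomized algorithm \emph{$\delta$-correct} on a set of
systems if, whichever of them generates the data, it returns an element of that
system's target with probability at least $1-\delta$. Theorem~8 of
\citet{ci2026} asserts that $\delta$-correct algorithms satisfy
\begin{equation}\label{eq:oldlower}
\delta\ \ge\ \max_{\theta_i\in\Tgt^c}\ \frac1{2.4}
\exp\Big(-\frac{\E\Vert\Delta\hat\theta_iz\Vert^2}{2\sigma_w^2\cd}\Big).
\end{equation}
We read this with a single $\delta$ for all true systems
(see Section~\ref{sec:quant}). A segment of systems is already enough.

\begin{thm}\label{th:lower}
Let Assumption~\ref{as:data} hold and let $\theta_i\in\Tgt^c$. If an algorithm is
$\delta$-correct on the segment from $\theta_*$ to $\theta_i$, then
$\delta\ge1/2$. In particular, \eqref{eq:oldlower} holds.
\end{thm}

\begin{proof}
Put $\theta(r)=(1-r)\theta_*+r\theta_i$ for $r\in[0,1]$. The target of
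$\theta(r)$ consists of the $\theta_j$ that minimize
$R_j(r)=\E_{\theta(r)}\Vert(\theta(r)-\theta_j)z\Vert^2$, and each $R_j$ is a
polynomial in $r$. Let
\[
K=\{\theta_j\in\SSet: R_j\equiv R_i\},\qquad
h(r)=\Prob_{\theta(r)}[\text{the algorithm returns an element of }K].
\]
Under a system $\theta$, the data have the positive density
$\exp(-\Vert x^+-\theta z\Vert^2/(2\sigma_w^2))$ with respect to a measure that
does not depend on $\theta$. So all these laws have the same null sets, and $h$
is continuous by Scheff\'e's lemma.

At $r=0$ the target is disjoint from $K$, so $h(0)\le\delta$. At $r=1$, any
$\theta_j$ in the target has $R_j(1)=0$. Then $\theta_jz=\theta_iz$ almost surely
under every system, so $\theta_j\in K$. Hence $h(1)\ge1-\delta$. Distinct
polynomials agree at finitely many points, so for all but finitely many $r$ the
target equals $K$ or is disjoint from $K$. For these $r$ we have
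$h(r)\notin(\delta,1-\delta)$. If $\delta<1/2$, this contradicts the intermediate
value theorem.
\end{proof}

This is the classical argument that a continuous power function cannot jump at
the common boundary of two hypotheses \citep[cf.][Section~4.1]{lehmann2005}.

\subsection{Failure probability upper bound}

Let $\varepsilon_\theta(T)=\Vert x^+-\theta z\Vert^2$ be the empirical prediction
error of $\theta$. Given a learning rate $\eta>0$, the estimate $\hat\theta_T$ is
drawn according to the weights
\begin{equation}\label{eq:est}
q_T(\theta_i)=
\frac{e^{-\eta\varepsilon_{\theta_i}(T)}}
     {\sum_{\theta\in\SSet}e^{-\eta\varepsilon_\theta(T)}} .
\end{equation}
For $\eta=\infty$, let $\hat\theta_T$ be any minimizer of $\varepsilon_\theta(T)$
over $\SSet$. With
$\bar\sigma=\max\{\Vert\Sigma_x\Vert,\Vert\Sigma_u\Vert,\sigma_w^2\}$, define
\begin{equation}\label{eq:rho}
\rb=\bar\sigma\Big(\ell^2\max\{\Vert\Delta\theta_i\Vert^2,
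\Vert\Delta\hat\theta_*\Vert^2\}+2\ell\Vert\Delta\hat\theta_i\Vert\Big).
\end{equation}
Here $\ell=1$ for i.i.d.\ data, while for trajectory data
\begin{equation}\label{eq:ell}
\ell=1+\sqrt{1+\Vert B_*\Vert^2}\,\gamma(A_*),\qquad
\gamma(A_*)=\sum_{k=0}^{T-2}\Vert A_*^k\Vert .
\end{equation}

\begin{rem}\label{rem:index}
These are the constants (A.7) and (A.8) of \citet{ci2026}, except that the sum
defining $\gamma(A_*)$ is printed there from $1$ to $T-1$. Their own formula for
$z(t)$ contains the powers $0,\dots,T-2$, and with the printed range the theorem
is false (Section~\ref{sec:const}).
\end{rem}

\begin{thm}\label{th:upper}
Let Assumption~\ref{as:data} hold and put
$\eta_{\theta_i}=\cd\cpe/(4n_z\rb^2)$. For every $\eta\in(0,\infty]$,
\begin{equation}\label{eq:upper}
\Prob\big[\hat\theta_T\in\Tgt\big]\ \ge\
1-\sum_{\theta_i\in\Tgt^c}
\exp\Big(-\frac{\min\{\eta,\eta_{\theta_i}\}}2\,T\cd\cpe\Big).
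\end{equation}
The case $\eta<\min_{\theta_i\in\Tgt^c}\eta_{\theta_i}$ is Theorem~9 of
\citet{ci2026}.
\end{thm}

\begin{proof}
Fix $\theta_i\in\Tgt^c$, let $s=\min\{\eta,\eta_{\theta_i}\}$, and set
\begin{equation}\label{eq:F}
F\coloneqq\varepsilon_{\theta_i}(T)-\varepsilon_{\hat\theta_*}(T)
=\Vert\Delta\theta_iz\Vert^2-\Vert\Delta\hat\theta_*z\Vert^2
+2\langle w,\Delta\hat\theta_iz\rangle .
\end{equation}
Since $w(t)$ is centered and independent of $z(t)$, \eqref{eq:gap} gives
$\E[F]\ge T\cd\cpe$. The weight $q_T(\theta_i)$ is at most $1$ and at most
$q_T(\theta_i)/q_T(\hat\theta_*)=e^{-\eta F}$. Therefore
\begin{equation}\label{eq:clip}
\Prob[\hat\theta_T=\theta_i]\le\E\big[e^{-sF_+}\big].
\end{equation}
This also holds for $\eta=\infty$, where $\hat\theta_T=\theta_i$ implies $F\le0$.

Collect all Gaussian draws in one vector $v=\Sigma^{1/2}\zeta$, where
$\zeta\sim\N(0,I_n)$, $n\le2Tn_z$ and $\Vert\Sigma\Vert=\bar\sigma$. Both $w$ and
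$z$ are linear in $v$, with $\Vert w\Vert\le\Vert v\Vert$ and
$\Vert z\Vert\le\ell\Vert v\Vert$. Indeed, $w$ is part of $v$, and so is $z$ for
i.i.d.\ data. For trajectory data, $x(t)=\sum_kA_*^k(B_*u+w)(t-1-k)$, where the
sum goes back to the start of the current trajectory, so the triangle inequality
gives
\[
\Vert z\Vert\le\Vert u\Vert+\gamma(A_*)\Vert B_*u+w\Vert\le\ell\Vert v\Vert .
\]
By \eqref{eq:F} and \eqref{eq:rho}, $F$ is thus a quadratic form in $\zeta$ with
$|F|\le\rb\Vert\zeta\Vert^2$. Proposition~\ref{prop:clip} and
$s\le\eta_{\theta_i}$ yield
\[
\E\big[e^{-sF_+}\big]
\le\exp\big(-sT\cd\cpe+2Tn_z\rb^2s^2\big)
\le\exp\big(-\tfrac s2T\cd\cpe\big).
\]
Summing \eqref{eq:clip} over $\theta_i\in\Tgt^c$ proves \eqref{eq:upper}.
\end{proof}

For trajectory data, $v$ consists of $u$ and $w$ only. Then $n=Tn_z$, and the
same proof allows $\eta_{\theta_i}$ to be doubled.

\section{Discussion of the Results}\label{sec:discussion}

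Nothing in this section is used in the proofs.

\subsection{Comparison with the earlier proof}

Both proofs compare a wrong candidate with $\hat\theta_*$, use the gain $\ell$,
and end with a sum over candidates. Write $F=\zeta^\top\Xi\zeta$. Three parts of
the argument in \citet{ci2026} are no longer needed.
\begin{enumerate}
\item \emph{The spectral computation.} Their Proposition~11 diagonalizes $\Xi$,
multiplies chi-squared Laplace transforms, and estimates a logarithm on a
restricted interval. We use one integration by parts identity.
\item \emph{The integrability check.} Their (24)--(25) bound $\tr\Xi$ from both
sides to show that the hypothesis on $\eta$ keeps every eigenvalue in that
interval. The clipped exponential is bounded, so Proposition~\ref{prop:clip}
holds for all $s\ge0$.
\item \emph{The matrices and their Frobenius norms.} Their Proposition~12
constructs $\Xi$ separately for each data scheme, and their argument needs
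$\Vert\Xi\Vert_{\mathrm F}^2\le Tn_z\rb^2$. For i.i.d.\ data this does not follow
from the operator norm and the dimension alone, because $n=T(n_z+n_x)$. Our
quadratic term is $n\rb^2s^2$ in place of $2\Vert\Xi\Vert_{\mathrm F}^2s^2$, so
the count $n\le2Tn_z$ and a pointwise bound on $F$ suffice for all schemes.
\end{enumerate}
The extension to large $\eta$ comes from \eqref{eq:clip} alone, and could also be
combined with the spectral computation. It shows that least-squares selection,
which has no tuning parameter, attains the best exponent in \eqref{eq:upper} for
all candidates at once.

\subsection{The summation index and the initial state}\label{sec:const}

The examples here and in Section~\ref{sec:quant} are scalar, with a single
trajectory and $\sigma_w^2=\Sigma_u=1$. We write systems as pairs $(A,B)$.

The correction in Remark~\ref{rem:index} is necessary. Take $T=2$,
$b=\sqrt{399}$, $\theta_*=(0,b)$ and $\SSet=\{(1,b),(2,b)\}$. Then
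$\hat\theta_*=(1,b)$, $x(1)\sim\N(0,400)$ and $F=3x(1)^2-2x(1)w(1)$. We may take
$\cpe=800$ and $\cd=3/4$. The printed range gives $\gamma(A_*)=0$ and $\rb=6$. It
therefore admits $\eta=1<600/288$ and predicts a failure probability of at most
$e^{-600}$. However, $20w(1)/x(1)$ is a standard Cauchy variable, so the failure
probability is at least
\[
\tfrac12\Prob[F\le0]=\tfrac12\Prob\big[20w(1)/x(1)\ge30\big]
=\tfrac1{2\pi}\arctan\tfrac1{30}>0.005 .
\]

The start from rest, which is implicit in the earlier proof, cannot be replaced
by an arbitrary $x(0)$. Take $\theta_*=(0,0)$ and $\SSet=\{(1,0),(-1,1)\}$. Then
$\hat\theta_*=(1,0)$, and $\cpe=1$, $\cd=1/2$ are valid for all $T$ and $x(0)$.
Moreover $\rb$ is the same for all $T\ge2$, so the right side of \eqref{eq:upper}
tends to one as $T\to\infty$. The only term of $F$ that involves $x(0)$ is
$(2x(0)-u(0))(2w(0)-u(0))$. Hence, for fixed $T$ and $\eta$, the failure
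probability tends to $1/2$ as $x(0)\to\infty$.

\subsection{The role of uniformity in the lower bound}\label{sec:quant}

Read literally, Definition~7 of \citet{ci2026} lets $\delta$ depend on the true
system, whereas their proof uses one $\delta$ for both $\theta_*$ and $\theta_i$.
Even correctness on this pair does not imply \eqref{eq:oldlower}. Take
$\theta_*=(0,0)$ and $\SSet=\{(0,1-a),(0,1)\}$ with $0<a<1$, so that we may take
$\cpe=1$ and $\cd=2a-a^2$. Fix $T$ so large that some test of $B=0$ against $B=1$
has both errors below $0.1$. Return the first candidate exactly when the test
favors $B=0$. This algorithm is $0.1$-correct on the pair for every $a$, yet the
right side of \eqref{eq:oldlower} tends to $1/2.4$ as $a\to0$.

The step that fails in the earlier proof is its equation (13), which replaces
$\Vert\Delta\theta_iz\Vert^2-\Vert\Delta\hat\theta_*z\Vert^2$ by
$\Vert(\Delta\theta_i-\Delta\hat\theta_*)z\Vert^2$. Theorem~\ref{th:lower} shows
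that \eqref{eq:oldlower} is nevertheless true for uniform guarantees, because
some systems lie arbitrarily close to a tie between candidates. It should not be
read as an instance-wise converse to Theorem~\ref{th:upper}.

\section{Conclusion}

Once the weights are clipped at one, the finite-sample guarantee for exponential
weighting under misspecification follows from a gain bound and Gaussian
integration by parts. The argument covers all three data collection schemes and
every learning rate. It does not improve the dependence of the exponent on the
stability of $A_*$, which enters through $\ell$, and we have not established a
matching instance-wise lower bound.

\appendix
\section{Supplementary Result}

\begin{prop}\label{prop:clip}
Let $F$ be a quadratic form on $\R^n$ with $|F(y)|\le\rho\Vert y\Vert^2$ for all
$y$, and let $\zeta\sim\N(0,I_n)$. Then for every $s\ge0$,
\[
\E\big[e^{-sF(\zeta)_+}\big]\le\exp\big(-s\,\E[F(\zeta)]+n\rho^2s^2\big).
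\]
\end{prop}

\begin{proof}
Write $F=\zeta^\top\Xi\zeta$ with $\Xi$ symmetric, so that
$\Vert\Xi\Vert\le\rho$ and $\E[F]=\tr\Xi$. Put $\psi=e^{-sF_+}\in(0,1]$ and
$p(s)=\E[\psi]$. Along each coordinate line, $\psi$ is continuous and piecewise
smooth, with $\partial_j\psi=-2s\mathbf 1_{\{F>0\}}(\Xi\zeta)_j\psi$. For a
matrix $M$, apply the integration by parts formula
$\E[\zeta_jg]=\E[\partial_jg]$ to $g=(M\zeta)_j\psi$ and sum over $j$:
\[
\E\big[(\zeta^\top M\zeta)\,\psi\big]
=\tr(M)\,p(s)-2s\,\E\big[\mathbf 1_{\{F>0\}}\langle M\zeta,\Xi\zeta\rangle\,\psi\big].
\]
For $M=I$ the last expectation is $\E[F_+\psi]\ge0$, so
$\E[\Vert\zeta\Vert^2\psi]\le np(s)$. For $M=\Xi$ it is at most
$\rho^2\E[\Vert\zeta\Vert^2\psi]\le n\rho^2p(s)$. Differentiating under the
expectation, with $F_+$ as dominating function, we obtain
\[
-p'(s)=\E[F_+\psi]\ \ge\ \E[F\psi]\ \ge\ \big(\E[F]-2n\rho^2s\big)\,p(s).
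\]
Divide by $p(s)$ and integrate, using $p(0)=1$.
\end{proof}

\end{document}
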